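# A conservation law for relaxed alternating projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxed alternating projection method $x_{k+1}=P_A(x_k+t_k(P_AP_Bx_k-x_k))$, $x_0\in A$, for closed convex subsets $A,B$ of an infinite-dimensional separable Hilbert space. Cegielski and Suchocka found step sizes for which it converges weakly, whether or not the sets meet. We show that no choice of step sizes can guarantee convergence in norm.

For any $\varepsilon>0$ and $\delta\ge0$ we construct a convex cone $A\neq\{0\}$ and a convex set $B$ at distance $\delta$, with $\operatorname{Fix}P_AP_B=\{0\}$, for which no iteration decreases a certain equivalent Hilbert norm. This holds for every starting point in $A$ and all real $t_k$, of any sign and size, and it persists when inertial terms with nonnegative coefficients are added inside the projection. As a result, $\|x_k\|\ge\|x_0\|/(1+\varepsilon)$ for all $k$. In a second example $A$ is a hyperplane, and the iterates stay away from the solution whenever they start outside a nowhere dense cone. The latter conclusion also holds for the gradient method with arbitrary real step sizes on one smooth convex function.

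**Key words:** alternating projection method, step size, norm convergence, conservation law

**AMS Subject Classification:** 65K05, 47H09, 90C25

## 1. Introduction

Let $A,B$ be nonempty closed convex subsets of a real Hilbert space $\mathcal H$, and assume that their distance $\delta=d(A,B)$ is attained. We look for a point of $A$ nearest to $B$. The solutions are the fixed points of the operator
$$T=P_AP_B:A\to A$$
(see [BB94, Lemma 2.2]). Here $P_Cu$ denotes the metric projection of $u$ onto a closed convex set $C$, that is, the unique $y\in C$ with
$$\langle u-y,z-y\rangle\le0\quad\text{for all }z\in C.\tag{1}$$

The alternating projection method $x_{k+1}=Tx_k$ (AP-method) converges weakly to a solution [BB94, Theorem 4.8]. Its steps are often very short, which motivates the relaxed alternating projection method (RAP-method)
$$x_0\in A,\qquad x_{k+1}=P_A\big(x_k+t_k(Tx_k-x_k)\big).\tag{2}$$
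Gurin, Polyak and Raik [GPR67] introduced long steps $t_k$ for $\delta=0$. Cegielski and Suchocka [CS08, Theorem 15] gave step sizes that ensure weak convergence for any $\delta\ge0$, both for general $A$ and for affine $A$.

Hundal [Hun04] showed that the AP-method need not converge in norm. His example was simplified and extended to disjoint sets in [MR03, Kop08], and a new family of examples was recently given in [BT26]. Related examples exist for averaged projections [BMR04], for the Douglas–Rachford method [BC20, BLW26] and for FISTA [F26]. Each of these papers follows a prescribed iteration from suitably chosen starting points.

On the other hand, step sizes alone can change the behavior of a method drastically. Long steps can turn sublinear convergence of the gradient method into nearly linear convergence [DDJ24], and negative steps can make gradient descent-ascent converge [SA25]. This leads to the following question. Given $A$, $B$ and $x_0$, do there exist step sizes for which (2) converges in norm to a solution?

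We answer it for the more general scheme
$$x_0\in A,\qquad x_{k+1}=P_A\Big(x_k+t_k(Tx_k-x_k)+\sum_{i<k}\beta_{ki}(x_k-x_i)\Big),\qquad t_k\in\mathbb R,\quad\beta_{ki}\ge0.\tag{3}$$
The coefficients need not be bounded, and they may be chosen with full knowledge of the sets and of the solution. In particular, (3) contains every line search along $Tx_k-x_k$.

Our main result, Theorem 10, shows that the answer is negative. For one pair of sets with a unique solution, no sequence (3), from any starting point, reduces the distance to the solution by a factor larger than $1+\varepsilon$. In fact, there is a Hilbert norm within a factor $1+\varepsilon$ of the original one in which this distance never decreases. We also give an example in which $A$ is a hyperplane. There a nowhere dense cone of starting points is excluded, and Lemma 13 shows that a bound uniform in the starting point is impossible.

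Since the steps may have either sign, a method can move back and forth and collect a small gain arbitrarily often. We therefore use an exact identity: the direction $Tx-x$ will be tangent to a level set of a convex function. The transport of mass from each coordinate to the next goes back to [GL75, Bai78, Hun04], and the use of a series of convex functions of two consecutive coordinates is due to Baillon [Bai78]. That a scaling symmetry of a function produces a conserved quadratic form for its gradient flow is known from the study of neural networks [DHL18, KSGYT21]. We make such a form equivalent to the squared norm, for a smooth convex function, on a cone that the method cannot leave.

Section 2 introduces invariants and constructs the first example. Section 3 treats affine $A$. The main theorem is proved in Section 4, and its sharpness is discussed in Section 5.

## 2. Invariants of relaxed alternating projections

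Let $A$ be a closed convex cone. We call $p:A\to\mathbb R$ an *invariant* of $T$ if for every $x\in A$ there is $v\in A$ such that
$$\langle v,x\rangle=p(x),\qquad\langle v,z\rangle\le p(z)\ \text{ for all }z\in A,\qquad\langle v,Tx-x\rangle=0.\tag{4}$$

**Lemma 1** *If $p$ is an invariant of $T$, then $(p(x_k))$ is nondecreasing for every sequence (3).*

**Proof.** Suppose that $p(x_0)\le\dots\le p(x_k)$. Take $v$ as in (4) for $x=x_k$, and let $u$ be the argument of $P_A$ in (3). Since $x_{k+1}+v\in A$, inequality (1) gives $\langle u-x_{k+1},v\rangle\le0$. Hence
$$p(x_{k+1})\ge\langle v,x_{k+1}\rangle\ge\langle v,u\rangle=p(x_k)+\sum_{i<k}\beta_{ki}\big(p(x_k)-\langle v,x_i\rangle\big)\ge p(x_k),$$
because $\langle v,x_i\rangle\le p(x_i)\le p(x_k)$. ■

From now on $X=\ell^2$ and $\mathcal H=X\times\mathbb R$, and we identify $X$ with the hyperplane $X\times\{0\}$. We write $x=(\xi_1,\xi_2,\dots)$ for elements of $X$ and $e_j$ for the unit vectors. The projection onto $\mathbb R^n=\operatorname{span}(e_1,\dots,e_n)$ is denoted by $\pi_n$. We set $a_+=\max(a,0)$ and $a_-=\max(-a,0)$, coordinatewise for vectors.

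Call a function $f$ on $X$ or on $\mathbb R^n$ *admissible* if it is convex, positively homogeneous of degree 2 and differentiable with 1-Lipschitz gradient. Such a function satisfies the standard inequality
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\tag{5}$$
(see [Nes04, Theorem 2.1.5], whose proof holds in any Hilbert space). Since $f(0)=0$ and $\nabla f(0)=0$, Euler's identity and (5) give
$$\langle\nabla f(x),x\rangle=2f(x),\qquad\|\nabla f(x)\|^2\le2f(x).\tag{6}$$

The next lemma realizes a gradient step as an alternating projection step. It can be viewed as a converse, for homogeneous operators, to [CS08, Lemma 11].

**Lemma 2** *Let $f$ be admissible on $X$, and let $A\subset X$ be a closed convex cone such that $x-\nabla f(x)\in A$ for all $x\in A$. For every $\delta\ge0$ there is a closed convex set $B\subset\mathcal H$ with $d(A,B)=\delta$ such that*
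$$Tx=x-\nabla f(x)\ \text{ for }x\in A,\qquad\operatorname{Fix}T=\{x\in A:f(x)=0\}.$$

**Proof.** Put $\rho(x)=(2f(x)-\|\nabla f(x)\|^2)^{1/2}$. By (6), inequality (5) can be written as
$$\langle\nabla f(x),y-\nabla f(y)\rangle\le\tfrac12\big(\rho(x)^2+\rho(y)^2\big).$$
Replace $(x,y)$ by $(sx,y/s)$ and take the infimum over $s>0$. This yields
$$\langle\nabla f(x),y-\nabla f(y)\rangle\le\rho(x)\rho(y),$$
with equality for $y=x$.

Let $r(x)=(\rho(x)^2+\delta^2)^{1/2}$ and $b(x)=(x-\nabla f(x),r(x))$. Define $B$ as the closed convex hull of $\{b(x):x\in X\}$. By the Cauchy–Schwarz inequality in $\mathbb R^2$,
$$\langle x-b(x),b(y)\rangle\le\rho(x)\rho(y)-r(x)r(y)\le-\delta^2,$$
again with equalities for $y=x$. Thus $\langle x-b(x),z-b(x)\rangle\le0$ for all $z\in B$, and $P_Bx=b(x)$ by (1). Consequently, $Tx=x-\nabla f(x)$ for $x\in A$.

The description of $\operatorname{Fix}T$ follows from (6). Finally, $d(A,B)=\delta$ because $B\subset X\times[\delta,\infty)$ and $b(0)=(0,\delta)$. ■

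Both examples are assembled from functions of two variables. Call $\omega:\mathbb R\to(0,\infty)$ a *profile* if it is convex, nonincreasing and differentiable with locally Lipschitz derivative, and if
$$\omega(s)=-s\ \text{ for }s\le-1,\qquad\omega(s)=cs^{-q}\ \text{ for all large }s,$$
where $c>0$ and $q\ge0$. For a profile $\omega$ set
$$\varphi(a,b)=\begin{cases}a^2\,\omega(b/a)^2&\text{if }a>0,\\ b_-^2&\text{if }a\le0.\end{cases}\tag{7}$$

**Lemma 3** *Every sufficiently small positive multiple of $\varphi$ is admissible on $\mathbb R^2$. The function $\varphi$ is nondecreasing in $a$ and nonincreasing in $b$. It vanishes exactly when $a\le0$ and $b\ge0$.*

**Proof.** Let $G=\sqrt\varphi$. For $a>0$ the function $G(a,b)=a\,\omega(b/a)$ is convex, being the perspective of $\omega$, and
$$\nabla G(a,b)=\big(\omega(s)-s\omega'(s),\ \omega'(s)\big),\qquad s=b/a.\tag{8}$$
We have $-1\le\omega'\le0$ and $s_-\le\omega(s)\le s_-+\omega(0)$. Hence $G$ is continuous across $a=0$, and $\omega(s)-s\omega'(s)\ge0$. This proves the monotonicity assertions. Since $G(a,b)=G(a_+,b)$, it also shows that $G$, and therefore $\varphi$, is convex on $\mathbb R^2$.

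Near any nonzero point, $\varphi$ is given by one of the expressions
$$a^2\omega(b/a)^2,\qquad b_-^2,\qquad c^2a_+^{2q+2}b^{-2q},$$
the first for $a>0$ and the last near the positive $b$-axis. So $\nabla\varphi$ is locally Lipschitz away from the origin. By homogeneity and compactness of the unit circle, it is Lipschitz on $\mathbb R^2$. The zero set can be read off from (7). ■

We now construct the first example. Fix any strictly increasing sequence $(d_j)\subset[1,1+\varepsilon]$, and put
$$Dx=(d_j\xi_j)_{j\ge1},\qquad\|x\|_D=\langle Dx,x\rangle^{1/2},\qquad q_j=\frac{d_j}{d_{j+1}-d_j}.$$
Define the closed convex cone
$$A=\{x\in X:\ \xi_1\ge0,\ \ \|\pi_jx\|\le2^j\xi_{j+1}\ \text{ for all }j\ge1\}.\tag{9}$$
Its elements have nonnegative coordinates. It contains the nonzero vector given by $\xi_1=1$ and $\xi_{j+1}=2^{-j}\|\pi_jx\|$, whose squared norm is $\prod_j(1+4^{-j})<\infty$.

For each $j$ there is a profile equal to $cs^{-q_j}$ on $[2^{-j},\infty)$. To obtain it, continue $cs^{-q_j}$ to the left of $2^{-j}$ by its tangent line, and take the maximum with $-s$. For small $c$ the result has a single corner, which lies in $(-\frac12,0)$, and we round it off with a short parabolic arc.

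Let $\varphi_j$ be an admissible positive multiple of the corresponding function (7). For $0<a\le2^jb$ it is a constant multiple of $a^{2q_j+2}b^{-2q_j}$. Since $(q_j+1)d_j=q_jd_{j+1}$ and $\nabla\varphi_j$ is continuous, we get
$$d_j\,a\,\partial_a\varphi_j(a,b)+d_{j+1}\,b\,\partial_b\varphi_j(a,b)=0\qquad\text{for }0\le a\le2^jb.\tag{10}$$
For any weights $c_j\in(0,2^{-j}]$, the function
$$f(x)=\sum_{j\ge1}c_j\varphi_j(\xi_j,\xi_{j+1})\tag{11}$$
and its partial sums $F_j(x)=\sum_{i\le j}c_i\varphi_i(\xi_i,\xi_{i+1})$ are admissible.

**Lemma 4** *The weights can be chosen so that $x-\nabla f(x)\in A$ for all $x\in A$.*

**Proof.** Let $c_1=\frac12$, and suppose that $c_1,\dots,c_j$ have been chosen. Consider the compact set of all $x\in\mathbb R^{j+1}$ with nonnegative coordinates, $\|\pi_jx\|\le2^j$ and $\xi_{j+1}=1$. On this set $F_j(x)>0$ unless $\pi_jx=0$. Hence the maximum of $\|\pi_jx\|^2-2F_j(x)$ there is smaller than $4^j$. By homogeneity, we can choose $c_{j+1}\in(0,2^{-j-1}]$ such that
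$$\|\pi_jx\|^2-2F_j(x)\le4^j(1-c_{j+1})^2\xi_{j+1}^2\qquad\text{for all }x\in A.\tag{12}$$
If $\xi_{j+1}=0$, both sides vanish.

Let $x\in A$ and $y=x-\nabla f(x)$. We have $\partial_b\varphi_j\le0$. We also have $\partial_a\varphi_j(a,b)\le a$ for $a\ge0$, because $\partial_a\varphi_j(0,b)=0$. Therefore
$$\langle y,e_j\rangle\ge(1-c_j)\xi_j\ge0\qquad\text{for all }j.\tag{13}$$
Next, $\pi_j\nabla f=\pi_j\nabla F_j$, and (6) gives
$$\langle\pi_j\nabla F_j(x),x\rangle=2F_j(x)-\xi_{j+1}\partial_{j+1}F_j(x)\ge2F_j(x),\qquad\|\pi_j\nabla F_j(x)\|^2\le2F_j(x).$$
Thus $\|\pi_jy\|^2\le\|\pi_jx\|^2-2F_j(x)$. By (12) and (13),
$$\|\pi_jy\|\le2^j(1-c_{j+1})\xi_{j+1}\le2^j\langle y,e_{j+1}\rangle,$$
so $y\in A$. ■

**Theorem 5** *Let $A$ be the cone (9). For every $\delta\ge0$ there is a closed convex set $B\subset\mathcal H$ such that $d(A,B)=\delta$, $\operatorname{Fix}T=\{0\}$ and*
$$\langle Dx,Tx-x\rangle=0\qquad\text{for all }x\in A.\tag{14}$$
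*Moreover, $\|\cdot\|_D$ is an invariant of $T$.*

**Proof.** Apply Lemma 2 to the function (11) with the weights of Lemma 4. Every nonzero $x\in A$ has a positive coordinate, so $f(x)>0$. Hence $\operatorname{Fix}T=\{0\}$.

For $x\in A$ we have $0\le\xi_j\le2^j\xi_{j+1}$. Summing (10) with the weights $c_j$ gives (14). Furthermore, $Dx\in A$, since
$$\|\pi_jDx\|\le d_j\|\pi_jx\|\le2^jd_{j+1}\xi_{j+1}.$$
By the Cauchy–Schwarz inequality for the scalar product $\langle D\,\cdot,\cdot\rangle$, conditions (4) hold with $v=Dx/\|x\|_D$ for $x\ne0$. For $x=0$ they hold with $v=0$. ■

## 3. An invariant for closed and affine $A$

In Section 2 the outer projection keeps the iterates in the region where (10) holds. For $A=X$ we need an invariant on the whole space. We build it together with $f$, one coordinate at a time, starting from a planar model.

**Lemma 6** *For every $\mu>1$ there are a function $\varphi$ of the form (7) and a sublinear function $h:\mathbb R^2\to[0,\infty)$ with the following properties.*

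(a) *$h$ is nondecreasing in each variable and is differentiable wherever it is positive.*

(b) *$h(a,b)=a$ if $a\ge0$ and $b\le-a$, and $h(a,b)=\mu b$ near $(0,1)$.*

(c) *$(a^2+b_+^2)^{1/2}\le h(a,b)\le\mu(a^2+b_+^2)^{1/2}$ for $a\ge0$.*

(d) *$\langle\nabla h(a,b),\nabla\varphi(a,b)\rangle=0$ for $a>0$.*

**Proof.** Define $\eta\in(0,\frac12)$ by $\mu=1/(1-2\eta)$. Let $\Omega$ consist of the points at distance at most $1-\eta$ from the quadrant $\{a\le\eta,\ b\le-\eta\}$. This convex set contains $0$ in its interior. Its boundary is a $C^1$ curve made of three pieces:

- the half-line $a=1$, $b\le-\eta$;
- the arc $(\eta,-\eta)+(1-\eta)\nu$, where $\|\nu\|=1$ and $\nu_1,\nu_2\ge0$;
- the half-line $b=1/\mu$, $a\le\eta$.

Let $h$ be the Minkowski functional of $\Omega$. Properties (a) and (b) follow from this description. The function $\psi(s)=h(1,s)$ is convex and $C^1$, and it is smooth on each of the three closed intervals corresponding to these pieces. Put
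$$m=\psi-s\psi',\qquad\Delta=\psi'-sm=(1+s^2)\psi'-s\psi.$$
Then $\nabla h(1,s)=(m,\psi')$, and in particular $m\ge0$.

We claim that $\Delta>0$. The number $\Delta(s)$ has the sign of $\det(z,\nu)$, where $z=(a,b)$ is the boundary point on the ray through $(1,s)$ and $\nu$ is the outer unit normal at $z$. On the three pieces this determinant equals $-b$, $\eta(\nu_1+\nu_2)$ and $a$, respectively. All three are positive, which proves the claim.

It follows that $\psi(s)/\sqrt{1+s^2}$ is increasing, with limit $\mu$ at $+\infty$. Since $\psi$ is nondecreasing and $\psi\ge1$, this gives $1\le\psi(s)\le\mu$ for $s\le0$ and $1\le\psi(s)/\sqrt{1+s^2}\le\mu$ for $s\ge0$. Property (c) follows by homogeneity and continuity.

Define $\omega>0$ by
$$\omega'=-\frac m\Delta\,\omega,\qquad\omega(-1)=1.$$
Its derivative is nonpositive and locally Lipschitz. For $s\le-\eta$ we have $m=1$ and $\Delta=-s$, so $\omega(s)=-s$. For large $s$ we have $m=0$, so $\omega$ is constant. Away from the two junctions, $m'=-s\psi''$ and $\Delta'=(1+s^2)\psi''-m$, whence
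$$\omega''=\frac{m^2-m'\Delta+m\Delta'}{\Delta^2}\,\omega=\frac{\psi\psi''}{\Delta^2}\,\omega\ge0.$$
Thus $\omega$ is a profile, with $q=0$. Finally, (d) follows from (8) and
$$(\omega-s\omega')m+\omega'\psi'=\omega m+\omega'\Delta=0.\qquad■$$

The next lemma lets us add a new term that acts only where the function already constructed is small.

**Lemma 7** *Let $f,g$ be admissible on $\mathbb R^n$. Put $R=(g-f)_+^2/g$ where $g>0$, and $R=0$ where $g=0$. Then $R$ is differentiable with 19-Lipschitz gradient, and*
$$\nabla R=\begin{cases}-2(1-r)\nabla f+(1-r^2)\nabla g,\quad r=f/g,&\text{if }f<g,\\0&\text{otherwise.}\end{cases}\tag{15}$$
*Moreover, $f+\kappa R$ is convex for $\kappa\in[0,\frac12]$.*

**Proof.** Formula (15) follows from the chain rule where $g>0$, and from $0\le R\le g$ where $g=0$.

Consider a segment $[x,y]$ on which $g>0$, parametrized by arc length. The map $\nabla R$ is Lipschitz along it. Where $r<1$, (6) gives $\|\nabla f-r\nabla g\|^2\le8g$, so the derivative of $\nabla R$ has norm at most
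$$2+1+2\|\nabla f-r\nabla g\|^2/g\le19$$
almost everywhere. Where $r\ge1$, the derivative vanishes almost everywhere. Hence $\|\nabla R(x)-\nabla R(y)\|\le19\|x-y\|$.

If instead $g(z)=0$ for some $z\in[x,y]$, then $g(x)\le\frac12\|x-z\|^2$. Thus $\|\nabla R(x)\|\le3\sqrt{2g(x)}\le3\|x-z\|$, and likewise for $y$. This gives the Lipschitz bound in the remaining case.

The function $(u,v)\mapsto u+\kappa(v-u)_+^2/v$ extends continuously to $[0,\infty)^2$ and is convex there. Its partial derivatives $1-2\kappa(1-u/v)_+$ and $\kappa(1-u^2/v^2)_+$ are nonnegative. Its composition with $(f,g)$ is therefore convex. ■

Fix numbers $\mu_n>1$ with $\prod_n\mu_n\le1+\varepsilon$. In the rest of this section, $h_n$ and $\varphi_n$ denote the functions of Lemma 6 for $\mu=\mu_n$. Define sublinear functions $p_n$ on $\mathbb R^n$ by
$$p_1(\xi_1)=(\xi_1)_+,\qquad p_{n+1}(u,b)=\mu_n^{-1}h_n(p_n(u),b)\quad(u\in\mathbb R^n,\ b\in\mathbb R).$$
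Lemma 6(c) gives, by induction,
$$\frac{\|u_+\|}{\mu_1\cdots\mu_{n-1}}\le p_n(u)\le\|u_+\|.\tag{16}$$
By Lemma 6(b), $p_n$ coincides with the coordinate $\xi_n$ near $e_n$.

**Lemma 8** *There are admissible functions $f_n$ on $\mathbb R^n$ with the following properties.*

(a) *$f_n$ vanishes exactly on the ray $\mathbb R_+e_n$.*

(b) *Wherever $p_n>0$, the function $p_n$ is differentiable and $\langle\nabla p_n,\nabla f_n\rangle=0$.*

(c) *The function $f_{n+1}-f_n\circ\pi_n$ is nonnegative and has a $2^{-n-1}$-Lipschitz gradient.*

**Proof.** The function $f_1(\xi_1)=\frac14(\xi_1)_-^2$ satisfies (a) and (b) and has a $\frac12$-Lipschitz gradient. Suppose that $f_1,\dots,f_n$ have been constructed.

Let $U\subset\mathbb R^n$ be the set of points with $\xi_n>0$ near which $p_n$ coincides with $\xi_n$. It is an open cone containing $e_n$. By (a) and compactness of the unit sphere, there is $c_n>0$ such that
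$$f_n(u)\ge c_n\|u\|^2\qquad\text{for all }u\in\mathbb R^n\setminus U.\tag{17}$$
Write points of $\mathbb R^{n+1}$ as $(u,b)$ with $u=(\xi_1,\dots,\xi_n)$. Decrease $c_n$ so that $g(u,b)=c_n\varphi_n(\xi_n,b)$ is admissible. Let $R$ be the function of Lemma 7 for $f_n\circ\pi_n$ and $g$, and put
$$f_{n+1}=f_n\circ\pi_n+\frac{2^{-n}}{40}R.$$
Lemma 7 gives (c) and convexity. The Lipschitz constants add up to at most $1$, so $f_{n+1}$ is admissible. It vanishes exactly when $f_n(u)=0$ and $\varphi_n(\xi_n,b)=0$, that is, when $u=0$ and $b\ge0$. This proves (a).

To prove (b), let $p_{n+1}(u,b)>0$. If $p_n(u)>0$, the chain rule shows that $\nabla p_{n+1}(u,b)$ exists and is a linear combination of $\nabla p_n(u)$ and $e_{n+1}$. If $p_n(u)=0$, then $b>0$, and $p_{n+1}$ coincides with $b$ near $(u,b)$. In both cases $\nabla p_{n+1}$ is orthogonal to $\nabla f_n(u)$. By (15), it remains to show that it is orthogonal to $\nabla g$ whenever $f_n(u)<g(u,b)$. We distinguish two cases.

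*Case 1: $b<-\|u\|$.* On this open set, (7) gives $g=c_nb^2$, while (16) and Lemma 6(b) give $p_{n+1}=p_n(u)/\mu_n$. The gradients are orthogonal.

*Case 2: $b\ge-\|u\|$.* By the monotonicity in Lemma 3,
$$f_n(u)<c_n\varphi_n(\xi_n,b)\le c_n\varphi_n(\|u\|,-\|u\|)=c_n\|u\|^2.$$
Hence $u\in U$ by (17). So $\xi_n>0$, and $p_{n+1}$ coincides with $h_n(\xi_n,b)/\mu_n$ near $(u,b)$. Lemma 6(d) gives the orthogonality. ■

**Theorem 9** *There are an admissible function $f$ on $X$, vanishing only at $0$, and a continuous sublinear function $p$ on $X$ such that*
$$\|x_+\|\le p(x)\le(1+\varepsilon)\|x_+\|\tag{18}$$
*and such that every $x\in X$ has a subgradient $v\in\partial p(x)$ with $\langle v,\nabla f(x)\rangle=0$.*

**Proof.** Regard $f_n$ and $p_n$ as functions on $X$ by composing them with $\pi_n$. By Lemma 8(c), the functions $f_n$ increase to a function $f$, and both the functions and their gradients converge uniformly on bounded sets. Thus $f$ is admissible. If $f(x)=0$, then $\pi_nx\in\mathbb R_+e_n$ for every $n$, so $x=0$.

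The functions $\tilde p_n=\mu_1\cdots\mu_{n-1}p_n$ are nondecreasing in $n$ by Lemma 6(c). They are sublinear, and hence $(1+\varepsilon)$-Lipschitz by (16). Their pointwise limit $p$ is sublinear, continuous and satisfies (18).

For all $x\in X$ and $t\in\mathbb R$ we have
$$\tilde p_n(x+t\nabla f_n(x))\ge\tilde p_n(x).$$
This is trivial if $p_n(x)=0$, and otherwise it follows from Lemma 8(b) and convexity. Letting $n\to\infty$, we see that $x$ minimizes the continuous convex function $p$ on $x+\mathbb R\nabla f(x)$. The optimality condition for this problem provides the required subgradient. ■

## 4. Failure of norm convergence of the RAP-method

As in [CS08], we consider two cases, that of a general set $A$ and that of an affine one.

**Theorem 10** *Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space, and let $\varepsilon>0$ and $\delta\ge0$. For each of the following two statements there are closed convex sets $A,B\subset\mathcal H$, with $d(A,B)=\delta$ and $\operatorname{Fix}P_AP_B=\{0\}$, for which it holds.*

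(i) *$A\ne\{0\}$ is a cone. There is a Hilbert norm $\|\cdot\|_D$ on $\mathcal H$, with $\|x\|\le\|x\|_D\le(1+\varepsilon)\|x\|$, such that every sequence (3) satisfies*
$$\|x_{k+1}\|_D\ge\|x_k\|_D\qquad\text{and}\qquad\|x_k\|\ge\frac{\|x_0\|}{1+\varepsilon}\qquad\text{for all }k.$$

(ii) *$A$ is a hyperplane. There is a closed convex cone $N\subset A$, nowhere dense in $A$, such that every sequence (3) satisfies*
$$\|x_k\|\ge d(x_k,N)\ge\frac{d(x_0,N)}{1+\varepsilon}\qquad\text{for all }k.$$

*In particular, no subsequence of $(x_k)$ converges in norm to the solution if $x_0\ne0$ in case (i), or if $x_0\notin N$ in case (ii).*

**Proof.** Identify $\mathcal H$ with $X\times\mathbb R$. Statement (i) follows from Theorem 5 and Lemma 1, where $\|\cdot\|_D$ is extended to $\mathcal H$ by giving the last coordinate the weight $1$.

For (ii), take $f$ and $p$ from Theorem 9, let $A=X$, and take $B$ from Lemma 2. Since $p$ is sublinear, every $v\in\partial p(x)$ satisfies the first two conditions in (4). So $p$ is an invariant of $T$. Lemma 1 and (18) yield
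$$\|(x_0)_+\|\le p(x_0)\le p(x_k)\le(1+\varepsilon)\|(x_k)_+\|.$$
Let $N=\{x\in X:\xi_j\le0\text{ for all }j\}$. This closed convex cone has empty interior in $X$, and $d(x,N)=\|x_+\|$. ■

For these sets and starting points, the AP-method and the methods of [CS08, Theorem 15] converge weakly but not in norm. In case (i), identity (14) shows that the AP-method satisfies
$$\|x_{k+1}\|_D^2=\|x_k\|_D^2+\|x_{k+1}-x_k\|_D^2.$$
Thus every nonzero orbit is Fejér monotone in one Hilbert norm and moves strictly away from its weak limit in an almost identical one.

**Corollary 11** *For every $\varepsilon>0$ there is a convex function $f:\ell^2\to\mathbb R$, with 1-Lipschitz gradient and unique minimizer $0$, that has the following property. Let $C$ be $\ell^2$ or its nonnegative cone, let $x_0\in C$, and let*
$$x_{k+1}=P_C\Big(x_k-t_k\nabla f(x_k)+\sum_{i<k}\beta_{ki}(x_k-x_i)\Big),\qquad t_k\in\mathbb R,\quad\beta_{ki}\ge0.$$
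*Then $\|x_k\|\ge\|(x_0)_+\|/(1+\varepsilon)$ for all $k$.*

**Proof.** Take $f$ and $p$ from Theorem 9. Every subgradient $v$ of $p$ satisfies $\langle v,-e_j\rangle\le p(-e_j)=0$, so $v\in C$. The proof of Lemma 1 now applies with $C$ in place of $A$ and $-\nabla f(x)$ in place of $Tx-x$. The bound follows from (18). ■

For $C=\ell^2$ the corollary covers the gradient method and the heavy ball method with any nonnegative momentum. It also covers Nesterov's method
$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-t_k\nabla f(y_k),$$
with $y_0=x_0$ and $\beta_k\ge0$. To see this, list the points $x_k$ and $y_k$ alternately in one sequence.

## 5. Sharpness of the results

**Remark 12** The condition $\beta_{ki}\ge0$ cannot be dropped. Take $t_k=1-\frac1{k+2}$, $\beta_{k0}=-\frac1{k+2}$ and $\beta_{ki}=0$ for $i\ge1$. Then (3) becomes Halpern's iteration
$$x_{k+1}=\tfrac1{k+2}\,x_0+\big(1-\tfrac1{k+2}\big)Tx_k.$$
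It converges in norm to a fixed point for every nonexpansive $T:A\to A$ with $\operatorname{Fix}T\neq\emptyset$ [Wit92]. So a vanishing pull toward one earlier point achieves what arbitrary step sizes and extrapolations cannot.

The uniform bound of Theorem 10(i) has no analogue for affine $A$.

**Lemma 13** *Let $A\ne\{0\}$ be a closed linear subspace and $B$ a closed convex set with $\operatorname{Fix}T=\{0\}$. For every $\gamma>0$ there are a unit vector $x\in A$ and $t>0$ such that $\|x+t(Tx-x)\|\le\gamma$.*

**Proof.** The function $f=\frac12(d(\cdot,B)^2-\delta^2)$ on $A$ is convex and has gradient $x-Tx$. It vanishes at $0$ and is positive elsewhere. Let $M\in(0,\infty)$ be its supremum on the unit sphere of $A$.

For a unit vector $x\in A$ we have $\|\nabla f(x)\|\ge\langle\nabla f(x),x\rangle\ge f(x)>0$. Put $t=1/\|\nabla f(x)\|$ and $u=t\nabla f(x)$. Then
$$M-f(x)\ge f(u)-f(x)\ge\|\nabla f(x)\|\,(1-\langle u,x\rangle)\ge\tfrac12f(x)\|x-u\|^2.$$
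Since $x-u=x+t(Tx-x)$, it suffices to choose $x$ with $f(x)$ close to $M$. ■

Lemma 13 does not decide whether, for affine $A$, there must be a nonoptimal starting point from which suitable real step sizes give norm convergence to a solution. We leave this question open.
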